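# Learning delay guards is as hard as finding a Hamiltonian cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verwer, de Weerdt and Witteveen proved that it is NP-complete to decide whether a given automaton can be equipped with delay guards that make it deterministic and consistent with a timed sample. Their proof depends on the hardness of learning deterministic finite state automata (DFAs). We give a short proof that avoids this result. It reduces from the directed Hamiltonian cycle problem and needs no gadgets: the automaton is the graph itself, and the sample depends only on the number of vertices. The problem is therefore hard even with one event symbol, all delays equal to 1, and a sample consisting of the prefixes of a single string.

## 1. Introduction

Sometimes the states and transitions of a system are known, but the timing conditions that select a transition are not. One may then try to recover these conditions from examples. For a delay automaton (DA), each condition is an interval, called a guard, that constrains the time since the previous event. The question becomes: *can guards be chosen so that the automaton is deterministic and classifies every example correctly?*

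Verwer et al. (2006, Theorem 1) showed that this question is NP-complete. Their argument has two stages. It takes the hardness of DFA learning from Gold (1978), and then simulates the choice of a DFA by a choice of guards in an automaton that has all possible transitions.

Both stages can be replaced by one observation. If all events have the same symbol and the same delay, the guards select at most one outgoing transition per state. In an automaton with $n$ states, requiring the first return to the start state to occur after exactly $n$ events then amounts to requiring a Hamiltonian cycle.

Section 2 recalls the definitions. Section 3 proves the theorem, and then adds a short separate proof for the problem of learning a whole DA. Section 4 compares the argument with earlier work and credits its ingredients.

## 2. Background on Delay Automata and Graphs

### 2.1. Delay automata

A *timed string* over an alphabet $\Sigma$ is a sequence $(s_1,t_1)\dots(s_n,t_n)$ with $n\ge 0$, $s_i\in\Sigma$ and $0\le t_1\le\dots\le t_n$. Its *delays* are $d_i=t_i-t_{i-1}$, where $t_0=0$. In problem instances, times are rational numbers written in binary.

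**Definition 2.1** *A* non-deterministic finite automaton *(NFA) consists of a finite set $Q$ of states, a finite alphabet $\Sigma$, a set of transitions $q\xrightarrow{s}q'$, a start state $q_0$, and a set $F\subseteq Q$ of final states. A* delay automaton *is an NFA in which every transition carries a* guard*, which is an interval of non-negative reals. It must be deterministic: distinct transitions with the same source and symbol have disjoint guards.*

**Definition 2.2** *A* computation *of a DA over $(s_1,t_1)\dots(s_n,t_n)$ is a path $q_0\xrightarrow{s_1}q_1\cdots\xrightarrow{s_n}q_n$ from the start state whose $i$-th guard contains $d_i$ for every $i$. The string is* accepted *if it has a computation with $q_n\in F$, and* rejected *otherwise.*

A *timed sample* $S=(S_+,S_-)$ is a pair of finite sets of timed strings, called positive and negative. A DA is *consistent* with $S$ if it accepts all positive strings and rejects all negative ones.

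### 2.2. Hamiltonian cycles

A *Hamiltonian cycle* in a directed graph with $n\ge2$ vertices is a walk $q_0,q_1,\dots,q_n$ such that $q_n=q_0$ and $q_1,\dots,q_n$ are distinct. Deciding whether a directed graph has such a cycle is NP-complete (Karp, 1972). This is the only outside result used in the proof of Theorem 1.

## 3. The Hardness of Choosing Guards

We state the problem of Verwer et al. (2006) in decision form.

**Definition 3.1** *The* delay guard learning problem *asks, for an NFA $\mathcal A$ and a timed sample $S$, whether some assignment of guards to the transitions of $\mathcal A$ yields a DA consistent with $S$.*

In this definition the final states come with $\mathcal A$, whereas the original argument lets the learner choose them. Our proof covers both readings.

**Theorem 1** *The delay guard learning problem is NP-complete, whether the final states are given or may be chosen. It remains so when there is one symbol, every delay is 1, and the sample consists of the prefixes of a single string.*

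The idea is that a computation that repeats a state can be shortened, and the sample forbids the shortened string.

**Proof** *Reduction.* Let $G$ be a directed graph with $n\ge2$ vertices, and fix a vertex $v$. Regard $G$ as an NFA in which every arc is labeled $a$, and $v$ is both the start state and the only final state. Let $w_i=(a,1)(a,2)\dots(a,i)$, so that $w_0$ is empty, and take

$$S_+=\{w_0,w_n\},\qquad S_-=\{w_1,\dots,w_{n-1}\}.$$

This instance can be written down in polynomial time.

Suppose that $G$ has a Hamiltonian cycle. Give its arcs the guard $[1,1]$, and give the other arcs the distinct guards $[2,2],[3,3],\dots$. The result is deterministic, since exactly one arc of the cycle leaves each vertex. The computation over $w_i$ takes $i$ steps along the cycle, so for $0\le i\le n$ it ends in $v$ exactly when $i\in\{0,n\}$. Thus the DA is consistent with $S$.

Conversely, suppose that some choice of guards, with any set of final states, is consistent with $S$. Let $v=q_0,q_1,\dots,q_n$ be the walk in $G$ that accepts $w_n$. Each of its steps reads $a$ with delay 1. If $q_i=q_j$ for some $1\le i<j\le n$, then deleting steps $i+1,\dots,j$ leaves an accepting computation over the negative string $w_{n-(j-i)}$, a contradiction. So $q_1,\dots,q_n$ lists every vertex once, and in particular $v=q_i$ for some $i\ge1$. Since $w_0$ is accepted, $v$ is final. Hence $w_i$ is accepted, which forces $i=n$. The walk is a Hamiltonian cycle.

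*Membership in NP.* Consider any solution to any instance. Let $D$ be the set of delays in the sample, and let $m=\max(D\cup\{0\})$. Shrink each guard $\phi$ that meets $D$ to $[\min(\phi\cap D),\max(\phi\cap D)]$, and replace the other guards by distinct one-point intervals at $m+1,m+2,\dots$. This preserves determinism and every set $\phi\cap D$, so it gives a solution of polynomial size. We can guess such a solution, together with the final states if these are free. We verify it in polynomial time by comparing endpoints and running the sample strings. □

**Remark.** The hardness does not depend on the gadgets behind Karp's theorem. If the alphabet may grow, we can start directly from satisfiability of formulas in conjunctive normal form (Cook, 1971). Take a start state $q_0$ and states $x,\neg x$ for each variable $x$, all of them final. The symbols are the clauses, the variables, and $a$. For each clause $C$, variable $x$ and literal $\ell$, the transitions are

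$$q_0\xrightarrow{C}\ell\ \ (\text{if }\ell\in C),\qquad q_0\xrightarrow{x}x,\qquad q_0\xrightarrow{x}\neg x,\qquad \ell\xrightarrow{a}\ell .$$

With all delays equal to 1, let the strings $Ca$ and $x$ be positive and the strings $xa$ negative.

Given a satisfying assignment, put the guard $[1,1]$ on one $C$-transition to a true literal for each $C$, on the $x$-transition to the false literal for each $x$, and on the loops at true literals. Give the other transitions $[2,2],[3,3],\dots$. This is a consistent DA.

Conversely, in a consistent DA let $L$ be the set of literals whose loop guard contains 1. Since $Ca$ is accepted, $L$ meets every clause $C$. Since $x$ is accepted and $xa$ is not, $L$ never contains both $x$ and $\neg x$. Making the literals in $L$ true therefore satisfies the formula.

Verwer et al. (2006, Corollary 2) also treat the problem in which only the number of states is prescribed. For completeness we prove this too, by a timed variant of a coloring reduction of Zhang (2020). We use the fact that graph 3-colorability is NP-complete (Garey et al., 1976).

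**Proposition 2** *Given $k$ and a timed sample, it is NP-complete to decide whether some DA with $k$ states is consistent with the sample. This holds even for $k=3$, one symbol, and strings of length two.*

**Proof** Given an undirected graph on $\{1,\dots,n\}$, let $u_{ij}$ consist of two events $a$ with delays $i$ and $n+j$. Let every $u_{ii}$ be positive, and let $u_{ij}$ be negative when $i$ and $j$ are adjacent.

From a proper 3-coloring $c$, build a DA on $\{1,2,3\}$ with 1 as start state and only final state. For each $i$, add a transition from 1 to $c(i)$ with guard $[i,i]$, and one from $c(i)$ to 1 with guard $[n+i,n+i]$. (As in the original definition, a DA may have parallel transitions with different guards.) This DA accepts $u_{ij}$ exactly when $c(i)=c(j)$, so it is consistent.

Conversely, given a consistent DA with three states, color $i$ by the state reached after the first event of $u_{ii}$. If $i$ and $j$ have the same color, then $u_{ij}$ is accepted because $u_{jj}$ is. Hence they are not adjacent.

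For membership in NP, let $N$ be the total number of events in the sample. A consistent DA stays consistent if we keep only its start state and the states and transitions used by positive strings. So it suffices to guess a DA with at most $N$ transitions and at most $\min(k,N+1)$ states, with guards normalized as in Theorem 1. Isolated states bring the number up to $k$. □

## 4. Discussion and Related Work

The NP-completeness of both problems is due to Verwer et al. (2006). Their reduction is brief because the combinatorial work lies in the hardness of DFA learning. For unbounded alphabets, that hardness has a short proof by Zhang (2020), which is reviewed by Dumitru et al. (2026). For fixed alphabets it is more delicate. Lingg et al. (2024) point out that Gold's proof concerns Mealy machines, refute two published adaptations, and give a correct proof for DFAs with two symbols. A later paper of Verwer et al. (2012) also proves NP-completeness of identifying the time constraints of a given structure. We recall that proof as a reduction from 3-SAT, but have not been able to consult it for a detailed comparison.

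The ingredients of our proof have appeared before. Lingg et al. (2024), adapting Gold's construction, use the untimed version of our sample to force the states of a DFA into one cycle. They then encode a formula with a second symbol and further examples. Their construction also lets each clause select a variable that satisfies it, as in our remark. Treating a Hamiltonian cycle as a deterministic choice of one arc per vertex is familiar from Markov decision processes (Filar & Krass, 1994; Feinberg, 2000).

What we add is that, when the available transitions are part of the input, forcing the cycle is already the whole reduction. We know of no earlier proof of Theorem 1 along these lines.

The shorter proof also gives more. The original reduction preserves the alphabet, so it cannot establish the one-symbol case unless P = NP. Indeed, DFA learning over one symbol, with the strings written out, takes polynomial time: the reachable part of the DFA is a path, possibly leading into a cycle, and one can try every such shape up to the length of the longest example. Theorem 1 shows that restricting the available transitions is enough to make this easy problem NP-complete.
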